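# State-Dependent Shelf Prices Can Leave a Square-Root Duality Gap in Dynamic Assortment

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro and Gallien bound the profit of a retailer who displays $N$ products per period, and learns their demand, by putting a price on shelf space. The price may depend on time alone (open loop) or on everything learned so far (closed loop). They suggest that the closed-loop bound is exact outside small, pathological instances. How much can be gained by letting prices depend on the state? We study this question in their Gamma-Poisson model without lead time. For every fixed horizon $T\ge2$, we construct instances with two product types in which the closed-loop duality gap grows like $\sqrt N$. Its share of the error of the open-loop bound can be made arbitrarily close to one. For two periods and finitely many types, we compute the large-store limit of this share for almost every instance whose open-loop error is unbounded. For two periods with possibly different shelf sizes, we show that closed-loop prices divide the suitably normalized worst-case error by exactly four as $N\to\infty$.

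## 1 Introduction

### 1.1 Motivation

A retailer who revises an assortment during the season must weigh current sales against the information that they bring. Caro and Gallien (2005) model this problem as a bandit with $S$ products, $N$ shelf slots and $T$ periods. The optimal profit $J^*$ is hard to compute, so policies are judged against upper bounds. Their paper introduces two of them,

$$J^*\le H^*\le L .$$

The bound $L$ uses one shelf price per period, and has become a standard benchmark. The bound $H^*$ uses one price per period and per state. It is the limit of every attempt to improve $L$ through a richer rule for setting the price.

The error $L-J^*$ is thus the sum of a *duality gap* $H^*-J^*$ and an *approximation error* $L-H^*$. Caro and Gallien prove that the duality gap vanishes when the profit-to-go is concave in the current shelf size, and they give a two-product example where it does not vanish. In their §3.2 they suggest that concavity fails only when $S$ and $NT$ are small, and that the approximation error should usually dominate. There is a further reason to expect this. Only one constraint is relaxed in each state, and in separable problems the duality gap caused by one constraint does not grow with the number of items (Aubin and Ekeland 1976).

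We show that large stores have their own source of nonconcavity. To first order, profit is piecewise linear in the number of products displayed. From this one must subtract the cost of ending up with too many or too few good products, which is proportional to a standard deviation. The variance is linear in the number of products displayed, so the cost is concave and the profit is *convex*. This observation leads to three results.

1. For every fixed $T\ge2$ and $\rho>1$, there are two-type instances with $S/N\approx T-1+\rho$ whose duality gap is $\Theta(\sqrt N)$. Its share of $L-J^*$ is as close as we wish to $1-1/\sqrt\rho$ (Theorem 1). Hence state-dependent prices are not guaranteed to remove any fixed fraction of the error.
2. For $T=2$ and finitely many types, almost every instance has $L-J^*=O(1)$ or $L-J^*=\Theta(\sqrt N)$. In the second case the limiting share of the duality gap has a closed form. It is positive unless a marginal product would be kept even after selling nothing (Theorem 2).
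3. For $T=2$ and arbitrary products, the leading terms of $L-J^*$ and $H^*-J^*$ are at most $\Delta\sqrt{N/2\pi}$ and $\frac14\Delta\sqrt{N/2\pi}$. Here $\Delta$ measures the spread of product values around the last shelf slot. Both constants are sharp when the two periods may have different shelf sizes (Theorem 3).

We review the literature in §1.2 and define the model in §2. The results are stated and discussed in §3, and §4 concludes. The proofs are in the Appendix.

### 1.2 Literature Review

The open-loop relaxation goes back to Whittle (1988), and was developed for weakly coupled dynamic programs by Hawkins (2003) and Adelman and Mersereau (2008). State-dependent multipliers appear in Castañon (1997). Multipliers that depend on partial information correspond to constraints in conditional expectation, as in Barty et al. (2010). Brown and Zhang (2022) let multipliers depend on an exogenous signal. Brown and Zhang (2023) show that another refinement, the approximate linear program, stays close to the open-loop bound.

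The closest work concerns the size of $L-J^*$ with a fixed horizon and many arms. For finite state spaces, Brown and Smith (2020) prove that it is $O(\sqrt N)$. Under a nondegeneracy condition, Zhang and Frazier (2021) improve this to $O(1)$, and Gast et al. (2024) obtain exponential rates. Yan et al. (2024) treat degenerate restless bandits through a Gaussian stochastic program, and analyze a two-period example with $L-J^*=\Theta(\sqrt N)$. The statements about $L-J^*$ in our Theorem 2 are counterparts of these results, and the Gaussian correction that we use is of the same kind as that of Yan et al. These results do not say where $H^*$ lies between $J^*$ and $L$. That depends on how the variance changes with the decision, whereas Yan et al. hold the covariance fixed at its fluid value. We know of no earlier lower bound on $H^*-J^*$ that grows with $N$.

Finally, Radner and Stiglitz (1984) showed that the value of information can fail to be concave when little information is bought. The nonconcavity studied here persists when many products are tested. The constant $1/\sqrt{2\pi}$ in the open-loop half of Theorem 3 is familiar from the correlation gap of uniform matroids (Yan 2011). Our contribution there is the factor $1/4$.

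## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply and Demand

Periods are numbered backwards, $t=T,\dots,1$. At most $N_t$ of the $S$ products may be displayed in period $t$, and $N_t=N$ unless we say otherwise. We write $C_t$ for the number displayed.

Products are independent. The state of a product is $\chi=(r,m,\alpha)$, where $r>0$ is its margin and its unknown Poisson demand rate has a Gamma distribution with shape $m$ and rate $\alpha$. Displaying it earns $\mu(\chi)=rm/\alpha$ in expectation, and we call $\mu$ its *value*. If it sells $i$ units, its state becomes $\chi'=(r,m+i,\alpha+1)$, and $\mathbb E\mu(\chi')=\mu(\chi)$. A product that is not displayed keeps its state.

Throughout, $|x|$ is the sum of the components of a nonnegative vector $x$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

#### 2.1.2 The Two Dual Bounds

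Let $J^*$ be the optimal expected profit. The closed-loop bound is $H^*=H_T^*$ at the initial state, where $H_0^*=0$ and

$$H_t^*(\boldsymbol\chi)=\min_{\lambda\ge0}\ \max_{u\in\{0,1\}^S}\Big\{\lambda(N_t-|u|)+\sum_s u_s\mu(\chi_s)+\mathbb E\big[H^*_{t-1}(\text{next state})\big]\Big\}.\tag{1}$$

For a fixed vector $\lambda=(\lambda_T,\dots,\lambda_1)\ge0$, put $h_0=0$ and

$$d_t(\chi)=\mu(\chi)-\lambda_t+\mathbb Eh_{t-1}(\chi')-h_{t-1}(\chi),\qquad h_t=h_{t-1}+d_t^+ .$$

The open-loop bound is

$$L=\min_{\lambda\ge0}H^\lambda,\qquad H^\lambda=\sum_t\lambda_tN_t+\sum_sh_T(\chi_s).$$

These definitions agree with equations (6) and (8)–(10) of Caro and Gallien (2005).

### 2.2 Model Discussion

We take the lead time to be zero, which is the case for which the closed-loop dual was defined. Theorem 1 uses that model without change. Theorems 2 and 3 allow $N_2\ne N_1$ and include equal shelves as a special case. Only the sharpness statement in Theorem 3 needs unequal shelves. Our lower bounds use many products of a few types, so they do not cover margins drawn independently from a continuous distribution.

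## 3 Analysis

### 3.1 Lotteries and Losses

Call a randomized policy a *lottery policy* if $\mathbb E[C_t\mid\text{history before period }t]\le N_t$ for every $t$. Such a policy may overfill the shelf, provided that it leaves enough space empty in other outcomes of the same draw.

**Lemma 1.** *$H^*$ is the largest expected profit of a lottery policy. In the last period it is optimal to display the $N_1$ products of highest value, with or without lotteries.*

We compare policies through their *loss*, which is $H^\lambda$ minus expected profit. Let $K_\theta$ be the number of products whose value exceeds $\theta$ at the start of the last period. The next lemma is the usual accounting by reduced costs.

**Lemma 2.** *For every $\lambda\ge0$, the loss of any randomized policy is*

$$\mathbb E\sum_t\Big[\lambda_t(N_t-C_t)+\sum_s\big(d_t(\chi_{t,s})^+-u_{t,s}\,d_t(\chi_{t,s})\big)\Big].\tag{2}$$

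*If the $N_1$ best products are displayed in the last period, the term for $t=1$ equals*

$$\int_0^{\lambda_1}(N_1-K_\theta)^+d\theta+\int_{\lambda_1}^\infty(K_\theta-N_1)^+d\theta.\tag{3}$$

*If some randomized policy has zero loss and $\mathbb EC_t=N_t$ for all $t$, then $L=H^\lambda$.*

Expression (3) is a newsvendor cost. It charges for having too few products worth the price $\lambda_1$, and for having too many.

### 3.2 A Square-Root Gap for Every Horizon

Fix $T\ge2$ and $\rho>1$. There are two types, $a$ and $b$, both with $m=1$. Type $j$ has $S_j$ products, initial value $\mu_j$, and probability $p_j=1/(\alpha_j+1)$ of selling something on its first display. The *nominal* parameters are

$$\mu_a=1-\varepsilon,\qquad p_a=3\varepsilon,\qquad \mu_b=1+\varepsilon,\qquad p_b=2\varepsilon.\tag{4}$$

Thus $b$ is slightly more profitable, while a display of $a$ is more likely to reveal a success. An *$\varepsilon$-instance* is any instance in which these four parameters are within $\varepsilon^2$ of (4), and

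$$N\le S_b\le(1+\varepsilon)N,\qquad |S_a-(T-2+\rho)N|\le\varepsilon N .$$

**Theorem 1.** *Fix $T\ge2$ and $\rho>1$, and let $\eta=\sqrt\varepsilon+1/\sqrt{\varepsilon N}$. If $\eta$ is sufficiently small, every $\varepsilon$-instance satisfies*

$$L-J^*=(1+O(\eta))\,\varepsilon\sqrt{\frac{6\varepsilon N}{\pi}},\qquad L-H^*=(1+O(\eta))\,\varepsilon\sqrt{\frac{6\varepsilon N}{\pi\rho}}.$$

*The threshold on $\eta$ and the implied constants depend only on $T$ and $\rho$. In particular,*

$$\frac{H^*-J^*}{L-J^*}=1-\frac1{\sqrt\rho}+O(\eta),\tag{5}$$

*and $H^*-J^*=\Theta(\sqrt N)$ as $N\to\infty$ for each sufficiently small fixed $\varepsilon$.*

The intuition is as follows. In period 2 the retailer tests about $N$ new products of type $a$, and pays a cost proportional to $\sqrt N$ for the uncertain number of successes. A lottery policy instead tests all the roughly $\rho N$ remaining ones with probability $1/\rho$, and none otherwise. It pays in proportion to $\sqrt{\rho N}/\rho$. In either outcome, the expected number of good products is brought to $N$ by testing the right number of type $b$ products, most of which then lose their advantage.

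Table 1 evaluates (5) at the ratio $S/N=24$ used in the experiments of Caro and Gallien.

| $T$ | 2 | 10 | 20 |
|---|---|---|---|
| $\rho$ | 23 | 15 | 5 |
| Share of the duality gap | 79% | 74% | 55% |

Table 1: Limit of (5) as $\eta\to0$, for $\varepsilon$-instances with $S/N=24$.

By Proposition 2 of Caro and Gallien, their concavity condition must fail in these instances for all large $N$. The tolerances in the definition show that the failure survives perturbation of the data. The gaps are nevertheless small compared with $J^*$, which is of order $NT$. The theorem concerns the source of the error, and is consistent with the good numerical performance that they report.

### 3.3 Two Periods: Almost Every Instance

We next ask how special the construction is. Let $T=2$, and fix finitely many types. Type $j$ has $S_j=\lfloor nw_j\rfloor$ products, and $N_t=\lfloor n\nu_t\rfloor$, where $w_j>0$ and $0<\nu_t<|w|$. We let $n\to\infty$.

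Let $\mu_j$ be the initial value of type $j$, and $X_j$ its value after one display. Let $\Lambda$ be the locally finite set of all the $\mu_j$ and all possible values of the $X_j$. Define

$$I_j(\theta)=\min(\mu_j,\theta)+\mathbb E(X_j-\theta)^+,\qquad \delta_j(\theta)=\Pr(X_j>\theta)-\mathbf 1\{\mu_j>\theta\}.$$

At prices $\lambda$, the quantity $d_2$ for type $j$ is $I_j(\lambda_1)-\lambda_2$. Call the type *marginal* if this is zero. Call $x\in\prod_j[0,w_j]$ *compatible* if $x_j=w_j$ whenever it is positive, and $x_j=0$ whenever it is negative. If a mass $x_j$ of each type is displayed, the expected mass of products that end above $\theta$ is

$$\bar M_\theta(x)=\sum_j\big[w_j\mathbf 1\{\mu_j>\theta\}+x_j\delta_j(\theta)\big].$$

The instance is *regular* if there are positive prices $\lambda$ and a compatible $x^*$ such that $|x^*|=\nu_2$, every marginal type has $0<x_j^*<w_j$, and one of the following holds. The subscript $\lambda_1-$ denotes a left limit.

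- **(R1)** There is one marginal type, and $\bar M_{\lambda_1}(x^*)<\nu_1<\bar M_{\lambda_1-}(x^*)$.
- **(R2)** There are two marginal types $a$ and $b$, $\lambda_1\notin\Lambda$, $\delta_a(\lambda_1)\ne\delta_b(\lambda_1)$, and $\bar M_{\lambda_1}(x^*)=\nu_1$.

**Proposition 1.** *Fix the priors. Fix $\nu_1,\nu_2>0$ such that $\nu_1/\nu_2$ avoids a certain countable subset of $(0,1)$, which depends only on the priors. (Equal shelves are therefore always allowed.) Then the instance is regular for Lebesgue-almost every vector of margins and masses $(r,w)$ with $|w|>\max(\nu_1,\nu_2)$.*

Under (R2), the compatible vectors with $\bar M_{\lambda_1}(x)=\nu_1$ form a segment $\mathcal X$. Let $x^0$ and $x^1$ be its endpoints, and write $x^*=(1-\omega)x^0+\omega x^1$, so that $0<\omega<1$. Put

$$v(x)=\sum_jx_j\Pr(X_j>\lambda_1)\Pr(X_j\le\lambda_1),\qquad v_0=v(x^0),\qquad v_1=v(x^1).$$

**Theorem 2.** *Consider a regular two-period instance. Under (R1), $L-J^*=O(1)$. Under (R2), there is a constant $\kappa>0$ such that*

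$$\frac{L-J^*}{\sqrt n}\to\kappa\sqrt{(1-\omega)v_0+\omega v_1}>0,\qquad \frac{L-H^*}{\sqrt n}\to\kappa\big[(1-\omega)\sqrt{v_0}+\omega\sqrt{v_1}\big].$$

*Consequently,*

$$\frac{H^*-J^*}{L-J^*}\to1-\frac{(1-\omega)\sqrt{v_0}+\omega\sqrt{v_1}}{\sqrt{(1-\omega)v_0+\omega v_1}}.\tag{6}$$

*This limit is zero if and only if a marginal type satisfies $r_jm_j/(\alpha_j+1)>\lambda_1$.*

The last condition says that the type is worth keeping even after a period without sales. Extra shelf space can then be filled without changing the variance. Among regular instances with unbounded error, this is the only case in which the duality gap is negligible next to the approximation error. Note also that (6) can be computed from the open-loop solution alone, without solving (1).

### 3.4 Two Periods: The Worst Case

Now let every product have its own margin and prior, and write $N=N_1$. For a vector $x\in[0,1]^S$ of display probabilities in period 2, let

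$$M_\theta(x)=\sum_s\big[x_s\Pr(X_s>\theta)+(1-x_s)\mathbf 1\{\mu_s>\theta\}\big].$$

Let $\Delta$ be the supremum, over such $x$ with $|x|\le N_2$, of the length of the interval

$$\{\theta\ge0:\ |M_\theta(x)-N|\le N^{2/3}\}.$$

Thus $\Delta$ measures the difference in value between products that narrowly make the last assortment and products that narrowly miss it.

**Theorem 3.** *There are absolute constants $A$ and $N_0$ such that every two-period instance with $N_1=N\ge N_0$, and any $N_2$, satisfies*

$$L-J^*\le\Delta\sqrt{\frac N{2\pi}}+\frac{AJ^*}{N^{2/3}},\qquad H^*-J^*\le\frac\Delta4\sqrt{\frac N{2\pi}}+\frac{AJ^*}{N^{2/3}}.\tag{7}$$

*Both inequalities also hold with $J^*/N$ in place of $\Delta$. If $N_2$ may exceed $N_1$, neither coefficient of $\Delta\sqrt N$ in (7) can be reduced for any choice of $A$ and $N_0$, even for two types with $m=1$.*

The factor has a simple origin. The relevant variance is at most about $N$. If its mean under a lottery is $\omega N$, the mean standard deviation is at least about $\omega\sqrt N$. Without the lottery it would be $\sqrt{\omega N}$. The difference $\sqrt\omega-\omega$ is at most $1/4$.

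## 4 Conclusions

Letting the shelf price depend on the state does not remove the square-root error of the Lagrangian bound. For every fixed horizon $T\ge2$, it may remove an arbitrarily small fraction of it. For two periods, we have found the fraction removed in almost every finite-type instance with unbounded error. We have also found the exact worst-case gain when shelf sizes may differ. A bound that is always accurate to $o(\sqrt N)$ therefore needs something beyond a linear charge for shelf space, however that charge is set.

We have not extended Theorems 2 and 3 beyond two periods. We also do not know the best constants in (7) when the shelves are equal, or how the largest duality gap grows with $T$.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

The right side of (1) is the dual of a finite linear program. That program chooses a distribution of $u$ with $\mathbb E|u|\le N_t$ to maximize expected current profit plus $\mathbb EH^*_{t-1}$. It is feasible, and all values are finite because $H_t^*\le t\sum_s\mu(\chi_s)$. Linear programming duality and backward induction give the first claim of Lemma 1.

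In the last period, the expected number of displayed products with value above $\theta$ is at most $\min(N_1,K_\theta)$. The profit is therefore at most $\int_0^\infty\min(N_1,K_\theta)\,d\theta$, and the $N_1$ best products attain this. Lemma 1 follows.

For Lemma 2, the definition of $d_t$ gives, for $u\in\{0,1\}$,

$$h_t(\chi)-u(\mu(\chi)-\lambda_t)-\mathbb E[h_{t-1}(\text{next state})]=d_t(\chi)^+-u\,d_t(\chi).$$

Summing over products and periods proves (2). The term for $t=1$ is $\lambda_1N_1+\int_{\lambda_1}^\infty K_\theta\,d\theta$ minus the last-period profit, which gives (3). Finally, a policy with zero loss earns $H^\lambda$. If also $\mathbb EC_t=N_t$ for all $t$, then (2) applied to any $\lambda'\ge0$ shows that it earns at most $H^{\lambda'}$. □

### A.2 Two Standard Estimates

We use Theorem 1.1 of Goldstein (2010). If $\xi_1,\dots,\xi_k$ are independent and centered, with total variance one, then the Wasserstein distance between $\sum_i\xi_i$ and $Z$ is at most $\sum_i\mathbb E|\xi_i|^3$.

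**Lemma 3.** *Let $K$ be a sum of independent Bernoulli variables, with mean $M$ and variance $V\le M$.*

*(a) If $f$ is 1-Lipschitz, then $|\mathbb Ef(K)-\mathbb Ef(M+\sqrt VZ)|\le1$.*

*(b) If $M<N$, then $\mathbb E(K-N)^+\le M/(4(N-M))$. If $M>N$, then $\mathbb E(N-K)^+\le M/(4(M-N))$.*

*Proof.* Part (a) follows from the cited theorem, because the third absolute central moment of a Bernoulli variable is at most its variance. Part (b) follows from $y^+\le(y+c)^2/(4c)$ with $c=|M-N|$. □

### A.3 Proof of Theorem 1

We may assume that $\varepsilon$ is small and $\varepsilon N\ge1$. Put $q=1-p_b$. A product is *fresh* if it has never been displayed, a *hit* if it has sold at least one unit, and a *miss* otherwise.

**First step: the prices.** Let $(c_a,e_a)=(-1,3)$ and $(c_b,e_b)=(1,2)$. Consider a product of type $j$ that has been displayed $i\le T$ times without a sale. Its value and its probability of selling on the next display are

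$$\mu_{j,i}=\frac{\mu_j\alpha_j}{\alpha_j+i}=1+\varepsilon(c_j-ie_j)+O(\varepsilon^2),\qquad p_{j,i}=\frac1{\alpha_j+i+1}=\varepsilon e_j+O(\varepsilon^2).$$

Its sales are geometric, so its expected value given that it sells is $\hat\mu_{j,i}=2+O(\varepsilon)$. Every hit has value at least $3/2$.

Take prices $\lambda_t=1+\varepsilon l_t$ with $l_t=O(1)$. A hit remains a hit. By induction it has $h_t=\sum_{\tau\le t}(\mu-\lambda_\tau)$ and $d_t=\mu-\lambda_t\ge1/4$. For the other states,

$$h_t(j,i)=\max\big\{h_{t-1}(j,i),\ R_t(j,i)+(1-p_{j,i})h_{t-1}(j,i+1)\big\},$$

where

$$R_t(j,i)=\mu_{j,i}-\lambda_t+p_{j,i}\sum_{\tau<t}(\hat\mu_{j,i}-\lambda_\tau)=\varepsilon\big[c_j+(t-1-i)e_j-l_t\big]+O(\varepsilon^2).$$

Choose the prices to solve the $T$ linear equations

$$R_t(a,0)=0\quad(2\le t\le T),\qquad R_2(b,0)=R_1(b,0).$$

After division by $\varepsilon$, this system in $l$ is an $O(\varepsilon)$ perturbation of the nonsingular system $l_t=3t-4$ for $t\ge2$, $3-l_2=1-l_1$. It therefore has a solution, with $l_1=O(\varepsilon)$ and $l_t=3t-4+O(\varepsilon)$ for $t\ge2$. Up to $O(\varepsilon^2)$, we obtain

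$$R_1(a,i)=-(1+3i)\varepsilon,\qquad R_1(b,i)=(1-2i)\varepsilon,$$

$$R_t(a,i)=-3i\varepsilon,\qquad R_t(b,i)=(3-t-2i)\varepsilon\qquad(t\ge2).$$

By induction, $h_t=0$ for misses and for fresh products of type $a$, while $h_t(b,0)=R_1(b,0)$ for $t\ge1$. In particular, $d_t(a,0)=0$ for $t\ge2$, $d_2(b,0)=0$, and $d_t(b,0)=(2-t)\varepsilon+O(\varepsilon^2)$ for $t\ge3$.

In a period $t\ge2$, call it an *error* to omit a hit, to display a miss, or to display a fresh product of type $b$ when $t\ge3$. Each error adds at least $\varepsilon/2$ to the inner sum in (2). All other actions add zero.

Let $K$ be the number of hits plus the number of fresh products of type $b$ at the start of period 1. These products have value at least $\lambda_1+\varepsilon-O(\varepsilon^2)$. All others have value at most $\lambda_1-\varepsilon+O(\varepsilon^2)$. Hence, under any policy, expression (3) is at least

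$$\varepsilon(1-O(\varepsilon))\,|K-N|.\tag{8}$$

**Second step: a matching bound for the last period.** Generate in advance the sales that product $s$ would make in $T$ displays, and let $Y_s$ be their total. The $Y_s$ are independent, with $\mathbb EY_s=O(\varepsilon)$. Under any policy, the number of hits is at most $\hat G=\#\{s:Y_s\ge1\}$. We have

$$\mathbb E\hat G=O(\varepsilon N),\qquad\Pr(\hat G>N/4)=O(1/N),\tag{9}$$

the second by Chebyshev's inequality.

The value of product $s$ never exceeds $\mu_b(1+Y_s)$. So $K_\theta\le\hat K_\theta:=\#\{s:\mu_b(1+Y_s)>\theta\}$. For $\theta\ge\mu_b$ we have $\mathbb E\hat K_\theta\le\mathbb E\hat G\le N/2$, and Lemma 3(b) gives

$$\int_{\mu_b}^\infty\mathbb E(K_\theta-N)^+d\theta\le\frac1{2N}\sum_s\mu_b\,\mathbb EY_s=O(\varepsilon).$$

A policy without errors displays each product of type $b$ at most once before period 1. It therefore has $K_\theta\ge S_b\ge N$ for $\theta<\mu_{b,1}$. Also $K_\theta\ge K$ for $\theta<\lambda_1$, and $K_\theta\le K$ for $\theta\ge\lambda_1$. For such a policy, the expectation of (3) is thus at most

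$$\varepsilon(1+O(\varepsilon))\,\mathbb E|K-N|+O(\varepsilon).\tag{10}$$

**Third step: three policies.** In each period $t\ge3$, all three policies display every hit and fill the shelf with fresh products of type $a$. Only displayed products can become hits, so there are never more than $N$ hits. Let $G$ be the number of hits, and $U$ the number of fresh products of type $a$, at the start of period 2. Then $U\ge(\rho-\varepsilon)N\ge N$.

In period 2 the policies display the hits, together with $y_a$ fresh products of type $a$ and $y_b$ of type $b$. No errors are made. Conditionally on the history and this choice, $K$ is a sum of independent Bernoulli variables with mean and variance

$$M=G+S_b+p_ay_a-qy_b,\qquad V\le p_ay_a+p_by_b .$$

For $0\le g\le N/4$, define

$$Y(g)=\frac{g+S_b-N+p_a(N-g)}{q+p_a}\in[0,N/2].$$

*(i) A policy that identifies $L$.* Choose $y_b$ and $y_a$ in $\{0,\dots,N\}$ at random, with means $Y(\mathbb EG)$ and $N-\mathbb EG-Y(\mathbb EG)$. In period 1, display exactly the $K$ products whose value exceeds $\lambda_1$. Then $\mathbb EC_t=N$ for all $t$, and the loss is zero. By Lemma 2, $L=H^\lambda$.

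*(ii) A feasible policy.* If $G\le N/4$, take $y_b=\lfloor Y(G)\rfloor$. Otherwise take $y_b=0$. In both cases take $y_a=N-G-y_b$. Then $\mathbb E\sqrt{y_a}\le\sqrt N$.

*(iii) A lottery policy.* If $G>N/4$, act as in (ii). Otherwise, draw $y_a\in\{0,U\}$ and take

$$y_b=\lfloor(G+S_b-N+p_ay_a)/q\rfloor\in[0,N/2].$$

The first outcome uses fewer than $N$ slots, and the second at least $N$. Choose the probabilities so that the mean is $N$. The second outcome then has probability at most $N/U$. Together with (9), this gives $\mathbb E\sqrt{y_a}\le\sqrt{N/(\rho-\varepsilon)}+O(1)$.

Policies (ii) and (iii) display the $N$ best products in period 1, and incur no loss before it. Both have $\mathbb Ey_b=O(\varepsilon N)$, and both have $|M-N|\le2$ when $G\le N/4$. Since $|K-N|=O(N)$ always, Lemma 3(a) and (9) give

$$\mathbb E|K-N|\le\sqrt{2p_a/\pi}\ \mathbb E\sqrt{y_a}+O(\varepsilon\sqrt N)+O(1).$$

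Substituting in (10) proves the upper bounds on $L-J^*$ and $L-H^*$.

**Fourth step: the lower bounds.** Take an optimal feasible policy or an optimal lottery policy. By the third step its loss is $O(\varepsilon\sqrt{\varepsilon N})=O(\varepsilon^2N)$. Every term of (2) has nonnegative expectation. Using (8), it follows that the following are all $O(\varepsilon N)$: the expected number of errors, $\mathbb E(N-C_t)$ for each $t\ge2$, and $\mathbb E|K-N|$.

Define $U$, $y_a$ and $y_b$ as before. Since $K\le\hat G+S_b-y_b$, we get $\mathbb Ey_b=O(\varepsilon N)$. In a period $t\ge2$, every displayed product is a hit, an error, one of these $y_b$ products, or a fresh product of type $a$. So each such period displays at least $N-O(\varepsilon N)$ fresh products of type $a$ in expectation. Therefore

$$\mathbb Ey_a\ge(1-O(\varepsilon))N,\qquad\mathbb EU\le(\rho+O(\varepsilon))N .$$

For a feasible policy, $\mathbb Ey_a^2\le N^2$. For a lottery policy, $y_a\le U$ and $U$ is known before the draw, so

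$$\mathbb Ey_a^2\le\mathbb E[Uy_a]\le N\,\mathbb EU\le(\rho+O(\varepsilon))N^2 .$$

Hölder's inequality gives $\mathbb E\sqrt{y_a}\ge(\mathbb Ey_a)^{3/2}/(\mathbb Ey_a^2)^{1/2}$. This is at least $(1-O(\varepsilon))\sqrt N$ in the first case, and at least $(1-O(\varepsilon))\sqrt{N/\rho}$ in the second.

Given the history and the action in period 2, $K$ is a sum of independent Bernoulli variables with variance at least $p_a(1-p_a)y_a$. Moreover, $\mathbb E|c+\sigma Z|\ge\sigma\sqrt{2/\pi}$ for every $c$. Lemma 3(a) thus gives

$$\mathbb E|K-N|\ge\sqrt{2p_a(1-p_a)/\pi}\ \mathbb E\sqrt{y_a}-1 .$$

Together with (8), this proves both lower bounds. □

### A.4 Proof of Proposition 1

Consider the convex function on $\mathbb R^2$

$$\psi(\lambda)=\nu_1\lambda_1+\nu_2\lambda_2+\sum_jw_j\max\big\{\mu_j-\lambda_2+\mathbb E(X_j-\lambda_1)^+,\ (\mu_j-\lambda_1)^+\big\}.$$

It is at least $\sum_t[\nu_t\lambda_t+|w|(-\lambda_t)^+]$, so it is coercive. The vertical lines $\lambda_1\in\Lambda$ and the curves $\lambda_2=I_j(\lambda_1)$ divide the plane into polyhedral cells on which $\psi$ is affine. Hence $\psi$ attains its minimum at a vertex of this arrangement. There are countably many vertices, and they do not depend on $w$.

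At a minimizer, the condition $0\in\partial\psi$ provides a compatible $x^*$ with

$$|x^*|=\nu_2,\qquad\bar M_{\lambda_1}(x^*)\le\nu_1\le\bar M_{\lambda_1-}(x^*).\tag{11}$$

Both prices are positive. Indeed, $\lambda_2\le0$ would force $x^*=w$, and $\lambda_1\le0$ would force $\bar M_{\lambda_1}(x^*)=|w|$.

We first exclude a null set of margins. Each affine piece of $I_j$ has an intercept $r_jc$, where $c>0$ belongs to a countable set determined by the prior. So if the ratios of the margins avoid a countable set, no two curves share a segment, and any two meet in countably many points. Next, $I_j(\theta)$ is strictly increasing in $r_j$. A given point thus lies on curve $j$ for at most one value of $r_j$. Apply this to the points where another curve meets a third curve, or meets a vertical line that comes from a type other than $j$. By Fubini's theorem, for almost every $r$ no point lies on three curves, or on two curves and a vertical line.

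For such $r$, a vertex is of one of two kinds. It lies on a vertical line and exactly one curve, or it is a transversal crossing of exactly two curves with $\lambda_1\notin\Lambda$. In the second case $\delta_a(\lambda_1)\ne\delta_b(\lambda_1)$, because $I_j'=-\delta_j$, and the inequalities in (11) are equalities.

It remains to obtain the strict inequalities in the definition of regularity. Fix a vertex, suppose that one of them is an equality, and eliminate $x^*$ using $|x^*|=\nu_2$. The result is an equation of the form

$$\nu_2=f(w)\qquad\text{or}\qquad\nu_1-\delta\nu_2=f(w).$$

Here $f$ is one of finitely many linear forms determined by the vertex, and $\delta$ is a value of one of the step functions $\delta_j$. These values are less than one, and they form a countable set that depends only on the priors. If $\nu_1/\nu_2$ avoids this set, the left side is nonzero, so the equation holds only for a null set of $w$. A countable union over the vertices completes the proof. □

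### A.5 Proof of Theorem 2

Let the integer vector $y$ count the products of each type displayed in period 2. Let $M_\theta(y)$ and $V_\theta(y)$ be the resulting mean and variance of $K_\theta$. For a nonmarginal type, put $\gamma_j=I_j(\lambda_1)-\lambda_2$. Let $z_j=y_j$ if $\gamma_j<0$, and $z_j=S_j-y_j$ if $\gamma_j>0$. By Lemma 2, the loss is $\lambda_2(N_2-|y|)+D(y)$, where

$$D(y)=\sum_j|\gamma_j|z_j+\int_0^{\lambda_1}\mathbb E(N_1-K_\theta)^+d\theta+\int_{\lambda_1}^\infty\mathbb E(K_\theta-N_1)^+d\theta .\tag{12}$$

We use the following observation twice. Fix $c>0$. Consider the thresholds $\theta<\lambda_1$ with $M_\theta\ge N_1+cn$, and the thresholds $\theta\ge\lambda_1$ with $M_\theta\le N_1-cn$. Together they contribute $O(1)$ to (12). This follows from Lemma 3(b) and $\int_0^\infty M_\theta\,d\theta=\sum_jS_j\mu_j=O(n)$.

Under (R1), choose $y=nx^*+O(1)$ with $z=0$ and $|y|=N_2$. The observation covers all thresholds, so $L-J^*\le H^\lambda-J^*=O(1)$.

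Assume (R2) from now on, and write $\delta_j=\delta_j(\lambda_1)$. Since $\delta_a\ne\delta_b$, there is a real vector $\bar y=nx^*+O(1)$ with $z=0$, $|\bar y|=N_2$ and $M_{\lambda_1}(\bar y)=N_1$. For large $n$, draw an integer vector with $z=0$ and mean $\bar y$. In period 1, display all products above $\lambda_1$. This policy has zero loss, so $L=H^\lambda$ by Lemma 2.

**First step: reduction to a Gaussian cost.** Let $\theta_-<\lambda_1<\theta_+$ be the values nearest to $\lambda_1$ that carry positive mass in the last period under $x^*$. They exist because $0<\nu_1<|w|$ and $\lambda_1\notin\Lambda$. The same values carry positive mass under every $x$ in the relative interior of $\mathcal X$.

Let $y^\circ$ be obtained from $y$ by setting $z=0$ and keeping $y_a$ and $y_b$. Put

$$\xi=M_{\lambda_1}(y^\circ)-N_1,\qquad\sigma^2=V_{\lambda_1}(y^\circ).$$

Under $y^\circ$, no product ends with a value in $(\theta_-,\theta_+)$. Hence, on that interval,

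$$M_\theta(y)-N_1=\xi+\beta(\theta)\cdot z,\qquad|V_\theta(y)-\sigma^2|\le|z|,$$

where $\beta_j(\theta)=-\operatorname{sgn}(\gamma_j)\delta_j(\theta)$. Define, with $(\cdot)^-$ the negative part,

$$Q(\xi,z,\sigma)=\sum_j|\gamma_j|z_j+\int_{\theta_-}^{\lambda_1}\mathbb E(\xi+\beta(\theta)\cdot z+\sigma Z)^-d\theta+\int_{\lambda_1}^{\theta_+}\mathbb E(\xi+\beta(\theta)\cdot z+\sigma Z)^+d\theta .$$

This function is Lipschitz and positively homogeneous of degree one. For $z\ge0$, $Q(\xi,z,0)$ vanishes only at the origin, so it is at least $c(|\xi|+|z|)$ for some $c>0$. By Jensen's inequality,

$$\min\{D(y),\ Q(\xi,z,\sigma)\}\ge Q(\xi,z,0)\ge c(|\xi|+|z|).\tag{13}$$

Therefore $Q(\cdot,\cdot,1)$ attains its minimum over $\xi\in\mathbb R$ and $z\ge0$ at some point $(\xi^*,z^*)$. This minimum is our $\kappa$. It is positive because both integrands are positive, and homogeneity gives $Q(\xi,z,\sigma)\ge\kappa\sigma$. By Lemma 3(a),

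$$D(y)=Q(\xi,z,\sigma)+O\big(1+\sqrt{|z|}\big)+E(y),\tag{14}$$

where $E(y)\ge0$ is the contribution to (12) of the thresholds outside $(\theta_-,\theta_+)$.

**Second step: upper bounds.** Fix $x$ in the relative interior of $\mathcal X$, and an integer $C=n|x|+O(1)$. Take $z_j=\lfloor\sqrt{nv(x)}\,z_j^*\rfloor$. Since $\delta_a\ne\delta_b$, we can choose integers $y_a$ and $y_b$ such that

$$|y|=C,\qquad\xi=\sqrt{nv(x)}\,\xi^*+O(1).$$

Then $y=nx+O(\sqrt n)$, so $0\le y_j\le S_j$ for large $n$. There is positive mass at $\theta_-$ and at $\theta_+$, so the observation above gives $E(y)=O(1)$. By (14),

$$D(y)=\kappa\sqrt{nv(x)}+O(n^{1/4}).$$

Taking $x=x^*$ and $C=N_2$ gives the upper bound on $L-J^*$.

The segment $\mathcal X$ has direction $(\delta_b,-\delta_a)$ in the coordinates $(x_a,x_b)$, so $|x|$ is strictly monotone along it. Apply the construction to two interior points on opposite sides of $x^*$. Draw between the two resulting actions so that $\mathbb E|y|=N_2$. Let $n\to\infty$, and then move the two points to $x^0$ and $x^1$. This gives the upper bound on $L-H^*$.

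**Third step: lower bounds.** Let $y$ be an optimal lottery. Its loss is $O(\sqrt n)$. By (13) and $\lambda_2>0$, the quantities $\mathbb E|\xi|$, $\mathbb E|z|$ and $N_2-\mathbb E|y|$ are all $O(\sqrt n)$.

The vectors $y/n$ lie in a compact set. Any subsequential limit in distribution, say $\tilde x$, is supported on $\mathcal X$ and has $\mathbb E|\tilde x|=\nu_2$. Its mean is therefore $x^*$. Along the subsequence, (14) and the concavity of $\sqrt v$ give

$$\liminf\frac{L-H^*}{\sqrt n}\ge\kappa\,\mathbb E\sqrt{v(\tilde x)}\ge\kappa\big[(1-\omega)\sqrt{v_0}+\omega\sqrt{v_1}\big].$$

For an optimal deterministic action, the same argument gives $\tilde x=x^*$ and the lower bound $\kappa\sqrt{v(x^*)}$.

**Fourth step: positivity.** We have $|\delta_j|<1$ and $v(x)=\sum_jx_j|\delta_j|(1-|\delta_j|)$. At least one of $\delta_a,\delta_b$ is nonzero, so $v(x^*)>0$. By strict concavity of the square root, the limit (6) is zero exactly when $v_0=v_1$. The derivative of $v$ in the direction $(\delta_b,-\delta_a)$ is

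$$\delta_a\delta_b\big[(\operatorname{sgn}\delta_a-\delta_a)-(\operatorname{sgn}\delta_b-\delta_b)\big].$$

The map $\delta\mapsto\operatorname{sgn}\delta-\delta$ is injective on $(-1,1)\setminus\{0\}$. So the derivative vanishes exactly when $\delta_a\delta_b=0$. Since $X_j$ is unbounded above, $\delta_j=0$ exactly when $X_j>\lambda_1$ with probability one. The smallest value of $X_j$ is $r_jm_j/(\alpha_j+1)$. □

### A.6 Proof of Theorem 3

In the first three steps, $N$ is large and all implied constants are absolute. Put

$$W=N^{2/3},\qquad N'=N+W,\qquad g(M,V)=\mathbb E\min(N,M+\sqrt VZ),$$

$$V_\theta(x)=\sum_sx_s\Pr(X_s>\theta)\Pr(X_s\le\theta).$$

Both $M_\theta$ and $V_\theta$ are affine in $x$, and for integral $x$ they are the mean and variance of $K_\theta$. The function $M_\theta$ is nonincreasing and right-continuous in $\theta$. We also have

$$V_\theta\le M_\theta,\qquad|V_\theta-V_{\theta'}|\le|M_\theta-M_{\theta'}|,\qquad0\le\min(N,M)-g(M,V)\le\phi(0)\sqrt V.\tag{15}$$

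**First step: rounding.** Fix $x\in[0,1]^S$ with $|x|\le N_2$. Let $k=\lceil N^{1/3}\rceil$. For $i=0,\dots,k$, define

$$c_i=N+W-2Wi/k,\qquad\theta_i=\inf\{\theta\ge0:M_\theta(x)\le c_i\}.$$

Then $\theta_k-\theta_0\le\Delta$. Define

$$P(x)=\sum_s\mu_sx_s+N\theta_0+\int_{\theta_0}^{\theta_k}g\big(M_\theta(x),V_\theta(x)\big)d\theta+\int_{\theta_k}^\infty M_\theta(x)\,d\theta .$$

We claim that

$$(N-O(W))\,\theta_k\le P(x)\le\big(1+O(N^{-2/3})\big)J^*.\tag{16}$$

The first inequality follows from (15).

For the second, consider the polytope of vectors $y\in[0,1]^S$ with $|y|\le N_2$ that have the same $M_{\theta_i}$, $M_{\theta_i-}$ and $V_{\theta_i}$ as $x$, for every $i$. Let $y$ be a vertex that maximizes the affine function

$$f(y)=\sum_s\mu_sy_s+\int_{\theta_k}^\infty M_\theta(y)\,d\theta .$$

It has at most $3k+4$ fractional coordinates. Keep the other coordinates fixed, and maximize $f$ over these ones subject only to the box and shelf constraints. There is an integral maximizer $u$. It satisfies $|u|\le N_2$ and $f(u)\ge f(x)$, and it differs from $y$ in $O(N^{1/3})$ coordinates. We evaluate the action $u$ on three ranges of thresholds.

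- If $\theta<\theta_0$, then $M_\theta(u)\ge N+W-O(N^{1/3})$. By Lemma 3(b), $\mathbb E\min(N,K_\theta)\ge N-O(N^{1/3})$.
- If $\theta_i\le\theta<\theta_{i+1}$, then $M_\theta(x)$, $M_\theta(y)$ and the common value $M_{\theta_i}$ all lie in $[c_{i+1},c_i]$. By (15), $V_\theta(x)$ and $V_\theta(y)$ are within $2W/k$ of the common value $V_{\theta_i}$. So the mean and variance under $u$ are within $O(N^{1/3})$ of those under $x$. Since $g$ is 1-Lipschitz in $M$ and in $\sqrt V$, Lemma 3(a) gives $\mathbb E\min(N,K_\theta)\ge g(M_\theta(x),V_\theta(x))-O(N^{1/3})$.
- If $\theta\ge\theta_k$, then $M_\theta(u)\le N-W+O(N^{1/3})$. By Lemma 3(b), $\mathbb E\min(N,K_\theta)\ge(1-O(1/W))M_\theta(u)$.

Integrating and using $f(u)\ge f(x)$, we find $J^*\ge(1-O(1/W))P(x)-O(N^{1/3})\theta_k$. Together with the first inequality of (16), this proves the second.

It follows from (16) that $\theta_k\le(1+O(N^{-1/3}))J^*/N$. Hence

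$$(\theta_k-\theta_0)\sqrt{N'}\le\min(\Delta,J^*/N)\sqrt N+O(N^{-2/3})J^*.\tag{17}$$

**Second step: the open-loop bound.** We have

$$H^\lambda=\max_{x\in[0,1]^S}\Big\{\lambda_2(N_2-|x|)+\sum_s\mu_sx_s+\lambda_1N+\int_{\lambda_1}^\infty M_\theta(x)\,d\theta\Big\}.$$

The expression in braces is convex in $\lambda$ and affine in $x$. By the minimax theorem, some $x$ with $|x|\le N_2$ satisfies

$$L=\sum_s\mu_sx_s+\int_0^\infty\min(N,M_\theta(x))\,d\theta .$$

By (15), $L\le P(x)+(\theta_k-\theta_0)\phi(0)\sqrt{N'}$. Now apply (16) and (17).

**Third step: the closed-loop bound.** We need the following inequality.

**Lemma 4.** *Suppose that $W\ge3\sqrt{N'}$. Let $(M,V)$ be random with $0\le V\le M$, and with mean $(\bar M,\bar V)$ such that $\bar M\le N'$. Then*

$$\mathbb Eg(M,V)\le g(\bar M,\bar V)+\tfrac14\phi(0)\sqrt{N'} .$$

*Proof.* If $\bar V=0$, use Jensen's inequality. Otherwise put $\sigma=\sqrt{\bar V}\le\sqrt{N'}$ and $\zeta=(N-\bar M)/\sigma$. Then

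$$N-g(\bar M,\bar V)=\sigma\,\mathbb E(\zeta-Z)^+=(N-\bar M)\Phi(\zeta)+\sigma\phi(\zeta).$$

If $\zeta\le-1$, this is at most $0.084\sqrt{N'}<\frac14\phi(0)\sqrt{N'}$, and the claim follows from $g\le N$.

Suppose that $\zeta>-1$, so that $\phi(\zeta)\le3\Phi(\zeta)$. We show that every realization satisfies

$$N-g(M,V)\ge(N-M)\Phi(\zeta)+\phi(\zeta)V/\sqrt{N'} .\tag{18}$$

The left side is $\mathbb E(N-M-\sqrt VZ)^+$, the expectation being over $Z$. Restricting to $Z\le\zeta$ shows that it is at least $(N-M)\Phi(\zeta)+\sqrt V\phi(\zeta)$. If $M\le N'$, then $\sqrt V\ge V/\sqrt{N'}$, and (18) follows. If $M>N'$, then $M-N\ge MW/N'\ge3V/\sqrt{N'}$. The right side of (18) is then nonpositive, so (18) holds again.

Taking expectations in (18) gives

$$\mathbb Eg(M,V)-g(\bar M,\bar V)\le\phi(\zeta)\big(\sigma-\sigma^2/\sqrt{N'}\big)\le\tfrac14\phi(0)\sqrt{N'} .\qquad\square$$

Let $u$ be an optimal lottery, and let $x=\mathbb Eu$. By Lemma 1,

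$$H^*=\sum_s\mu_sx_s+\int_0^\infty\mathbb E\min(N,K_\theta)\,d\theta .$$

Bound the integrand by $N$ below $\theta_0$, and by $M_\theta(x)$ from $\theta_k$ on. In between, apply Lemma 3(a) conditionally on $u$, and then apply Lemma 4 to $(M_\theta(u),V_\theta(u))$. This gives

$$H^*\le P(x)+(\theta_k-\theta_0)\big(\tfrac14\phi(0)\sqrt{N'}+1\big).$$

Now (16) and (17) complete the proof of the upper bounds.

**Fourth step: sharpness.** Fix $\omega\in(0,1)$, and a small $\varepsilon$ with $\omega(1+\varepsilon)<1$. Use the nominal types (4), and put $q=1-p_b$. In the setting of §3.3, take $n=N$ and

$$\nu_1=1,\qquad\nu_2=\omega(1+q/p_a),\qquad w_a=2+q/p_a,\qquad w_b=1 .$$

The prices from the first step of §A.3, with $T=2$, do not depend on the numbers of products. They make both types marginal, with $\lambda_1\notin\Lambda$, $\delta_a=p_a$ and $\delta_b=-q$. So (R2) holds with

$$x^0=(0,0),\qquad x^1=(q/p_a,1),\qquad x^*=\omega x^1 .$$

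Here $v_0=0$ and $v_1=q(1-p_a)+qp_b=1-O(\varepsilon)$. There are no nonmarginal types, and both $\lambda_1-\theta_-$ and $\theta_+-\lambda_1$ equal $\varepsilon+O(\varepsilon^2)$. Hence the constant defined in §A.5 is $\kappa=2\varepsilon\phi(0)(1+O(\varepsilon))$.

Consider any display probabilities with sum at most $N_2$. For $\theta\ge\mu_b$, we have $M_\theta\le p_aN_2\le\omega(1+\varepsilon)N$. For $\theta<q\mu_b$, which is less than $\mu_a$, we have $M_\theta\ge S_b+S_a-N_2\ge2N-1$. So $\Delta\le(1-q)\mu_b=2\varepsilon(1+\varepsilon)$ for large $N$.

Theorem 2 now gives, as $N\to\infty$,

$$\frac{L-J^*}{2\varepsilon\sqrt{N/2\pi}}\to(1+O(\varepsilon))\sqrt\omega,\qquad\frac{H^*-J^*}{2\varepsilon\sqrt{N/2\pi}}\to(1+O(\varepsilon))(\sqrt\omega-\omega).$$

For fixed $\varepsilon$ we have $J^*=O(N)$, so the last terms in (7) are $O(N^{1/3})$ and are negligible. Let $\varepsilon\to0$. Taking $\omega$ near one shows that the first coefficient in (7) cannot be reduced. Taking $\omega=1/4$ shows the same for the second. □
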